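# A Short Proof of the Necessary Equilibrium Conditions for N-Player Multistage Games

Claude

*Autonomous unpublished manuscript*

Doležal's necessary conditions for open-loop and closed-loop equilibria of multistage games with state-dependent control constraints are proved from the inverse function theorem and the chain rule. The values of the active constraints are taken as new controls. All multipliers are then partial derivatives of one function at each stage, and the adjoint and stationarity equations follow by differentiating one identity.

The constraints are assumed continuously differentiable, with linearly independent control gradients of the active ones. The other data and the closed-loop strategies need only be differentiable along the equilibrium, and no convexity is required. The construction also covers noninferior solutions and closed-loop saddle points with differentiable strategies.

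## 1. INTRODUCTION

Necessary conditions for equilibria of nonzero-sum differential games go back to Starr and Ho [1]. Doležal [2] obtained their discrete-time counterpart for players whose admissible controls depend on the state. His main result is the open-loop theorem [2, Theorem 1], together with its closed-loop form [2, Theorem 2]. It is deduced from the discrete maximum principle of [3], which rests on mathematical programming theory and a convexity assumption.

The shortest route known to us writes each player's problem as a nonlinear program and quotes the Karush–Kuhn–Tucker (KKT) theorem. See Magnanti [4] for the programming approach to control problems and Laine et al. [5, Theorem 2.3] for games. The quotation contains the difficulty, since for one player and one stage the assertion is itself the KKT rule. A complete proof along this route has three parts:

1. proving the KKT theorem;
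2. checking its rank hypothesis for the program formed by all the stages;
3. splitting the resulting multiplier equation into stages.

Short proofs of the first part exist. May [6] uses a dual basis lemma and two inverse function arguments, one for the existence of the multipliers and one for their signs. The penalty proofs [7], [8] use a sequence of auxiliary problems and a passage to the limit. A direct treatment of the dynamic problem is given by Domínguez Corella and Hernández-Lerma, but their finite-horizon result [9, Theorem 16] concerns interior controls.

Here the three parts are replaced by the single identity (4.3). Its derivative in the state is the adjoint equation, and its derivative in the control is the stationarity equation. The signs follow by varying one coordinate at a time. The proof uses no multiplier rule, separation theorem or penalty sequence, and no rank argument across stages.

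The ingredients have precedents. Using active constraints as coordinates is standard in static optimization [10], [11], and for one stage our proof reduces to that device. Working with the differentiable cost of a fixed, generally suboptimal continuation is the idea of Benveniste and Scheinkman [12], developed by Clausen and Strub [13]. Variations at a single stage are used in [9]. What we contribute is the proof obtained by combining them, with a continuation that holds the active constraints at zero. That convexity can be dropped is also visible on the KKT route, and we do not claim it as new.

Sections 2 and 3 contain the tools and the formulation of the game. The proof is in Section 4. Section 5 treats the other solution types of [2], where the minimax statement needs two amendments. Examples are given in Section 6.

## 2. BASIC FACTS FROM THE CALCULUS

Points of the Euclidean space $E^n$ are columns, and gradients and multipliers are rows. Vector inequalities are componentwise, and differentiability is meant in the sense of Fréchet. Besides the chain rule, the main proof uses two facts.

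**Inverse function theorem.** A map from an open subset of $E^p$ into $E^p$ that is continuously differentiable, and has a nonsingular Jacobian at a point $a$, carries some open neighbourhood of $a$ bijectively onto an open set. The inverse is continuously differentiable.

**Fermat's rule.** Let $Z$ be a cone and let the real function $w$ be differentiable at $0$. If $w(z)\ge w(0)$ for all small $z\in Z$, then $w'(0)z\ge0$ for all $z\in Z$. Indeed, $w'(0)z=\lim_{t\downarrow0}(w(tz)-w(0))/t$.

## 3. FORMULATION OF THE GAME

We keep the notation of [2]. Unless stated otherwise, $i=1,\dots,N$ and $k=0,\dots,K-1$. The state $x_k\in E^n$ obeys

$$x_{k+1}=f_k(x_k,u_k^1,\dots,u_k^N),\qquad x_0\text{ given}.\tag{3.1}$$

Player $i$ chooses the controls $u_k^i\in E^{m_i}$ and minimizes

$$J_i=g^i(x_K)+\sum_{k=0}^{K-1}h_k^i(x_k,u_k^1,\dots,u_k^N)\tag{3.2}$$

subject to

$$u_k^i\in U_k^i(x_k),\qquad U_k^i(x)=\{u^i\mid Q_k^i(x,u^i)=0,\ q_k^i(x,u^i)\le0\}.\tag{3.3}$$

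Here $Q_k^i$ and $q_k^i$ have $r_k^i$ and $s_k^i$ components. A process, that is, a sequence of states and controls obeying (3.1), is *admissible* if (3.3) holds for all players.

**Definition 1.** An *open-loop strategy* of player $i$ is a sequence of points $u_k^i$. A *closed-loop strategy* is a sequence of functions $\varphi_k^i$ with $\varphi_k^i(x)\in U_k^i(x)$.

**Definition 2.** An $N$-tuple of strategies of either class is an *equilibrium* if its process is admissible and no player can lower his cost by a unilateral change, within that class, that respects his own constraints (3.3).

A deviating player is thus not responsible for the constraints of the others. The open-loop theorem of [2] has to be read in this way, as Example 2 shows.

The assumptions concern only the process under examination, which we mark by asterisks. A component of $q_k^i$ is *active* if it vanishes at $(x_k^*,u_k^{*i})$.

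**Assumption 1.** The functions $f_k$, $h_k^i$, $g^i$ are differentiable at the corresponding points of the process. The functions $Q_k^i$, $q_k^i$ are continuously differentiable near $(x_k^*,u_k^{*i})$.

**Assumption 2.** For each $i$ and $k$, the gradients with respect to $u^i$ of the components of $Q_k^i$ and the active components of $q_k^i$ are linearly independent at $(x_k^*,u_k^{*i})$.

These follow from Assumptions 1 and 3 of [2]. Assumption 2 of [2], directional convexity, is not needed.

## 4. NECESSARY CONDITIONS FOR EQUILIBRIUM SOLUTIONS

The Hamiltonian of player $i$ is

$$H_{k+1}^i=-h_k^i+\lambda_{k+1}^if_k.\tag{4.1}$$

In the conditions below, all functions and derivatives are evaluated along the starred process.

**Theorem 1.** Let an open-loop equilibrium satisfy Assumptions 1 and 2. Then for every $i$ there are row vectors $\lambda_1^i,\dots,\lambda_K^i\in E^n$, $\zeta_k^i\in E^{r_k^i}$ and $\xi_k^i\in E^{s_k^i}$ such that

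$$\text{(a)}\qquad \lambda_k^i=\frac{\partial H_{k+1}^i}{\partial x}+\zeta_k^i\frac{\partial Q_k^i}{\partial x}+\xi_k^i\frac{\partial q_k^i}{\partial x}\quad(1\le k\le K-1),\qquad \lambda_K^i=-\frac{\partial g^i}{\partial x};$$

$$\text{(b)}\qquad \frac{\partial H_{k+1}^i}{\partial u^i}+\zeta_k^i\frac{\partial Q_k^i}{\partial u^i}+\xi_k^i\frac{\partial q_k^i}{\partial u^i}=0\quad(0\le k\le K-1);$$

$$\text{(c)}\qquad \xi_k^i\le0,\qquad \xi_k^iq_k^i=0\quad(0\le k\le K-1).$$

*Proof.* Fix a player, insert the strategies of the others into $f_k$ and $h_k^i$, and drop the index $i$.

*Step 1: new controls.* List the components of $Q_k$ and the active components of $q_k$. By Assumption 2 we can append some components of $u-u_k^*$ to obtain a map $G_k(x,u)$ with $\partial G_k/\partial u$ square and nonsingular at $(x_k^*,u_k^*)$. Hence $(x,u)\mapsto(x,G_k(x,u))$ has a continuously differentiable local inverse $(x,z)\mapsto(x,\psi_k(x,z))$, with $\psi_k(x_k^*,0)=u_k^*$.

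Let $Z_k$ be the cone of vectors $z$ whose $Q$-components are zero and whose $q$-components are nonpositive, the appended components being free. The inactive constraints remain strict nearby, so

$$\psi_k(x,z)\in U_k(x)\qquad\text{for }z\in Z_k\text{ and }(x,z)\text{ near }(x_k^*,0).\tag{4.2}$$

*Step 2: the identity.* Let $W_k(x,z)$ be the cost from stage $k$ onwards if the player starts at $x$, plays $\psi_k(x,z)$, and then plays $\psi_l(x_l,0)$ at each stage $l>k$. That is, $W_K(x,0)=g(x)$ and, near $(x_k^*,u_k^*)$,

$$\boxed{\,W_k\big(x,G_k(x,u)\big)=h_k(x,u)+W_{k+1}\big(f_k(x,u),0\big).\,}\tag{4.3}$$

By backward induction and the chain rule, $W_k$ is defined near $(x_k^*,0)$ and differentiable at that point. Put

$$\lambda_k=-\frac{\partial W_k}{\partial x}(x_k^*,0)\quad(k\le K),\qquad \eta_k=\frac{\partial W_k}{\partial z}(x_k^*,0)\quad(k<K).$$

Then $\lambda_K=-\partial g/\partial x$, and differentiating (4.3) in $x$ and in $u$ gives

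$$\lambda_k=\frac{\partial H_{k+1}}{\partial x}+\eta_k\frac{\partial G_k}{\partial x},\qquad 0=\frac{\partial H_{k+1}}{\partial u}+\eta_k\frac{\partial G_k}{\partial u}.\tag{4.4}$$

*Step 3: the signs.* Let the player follow the equilibrium before stage $k$ and then play as in Step 2, with $z\in Z_k$. The resulting process is the starred one for $z=0$ and tends to it as $z\to0$. For small $z$ it therefore respects his constraints, by (4.2). Its cost is a constant plus $W_k(x_k^*,z)$, so Fermat's rule gives

$$\eta_kz\ge0\qquad\text{for all }z\in Z_k.\tag{4.5}$$

Taking signed unit vectors for $z$, we see that the appended components of $\eta_k$ vanish and its $q$-components are nonpositive. Let $\zeta_k$ consist of the $Q$-components of $\eta_k$. Let $\xi_k$ consist of its $q$-components, with zeros for the inactive constraints. Then (c) holds, and (4.4) is (a) and (b). ∎

For closed-loop strategies, the substitution at the start of the proof produces one more term.

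**Theorem 2.** Let a closed-loop equilibrium $(\varphi^{*1},\dots,\varphi^{*N})$ satisfy Assumptions 1 and 2, and let every $\varphi_k^{*j}$ be differentiable at $x_k^*$. Then the conclusion of Theorem 1 holds, with the recursion in (a) replaced by

$$\lambda_k^i=\frac{\partial H_{k+1}^i}{\partial x}+\zeta_k^i\frac{\partial Q_k^i}{\partial x}+\xi_k^i\frac{\partial q_k^i}{\partial x}+\sum_{j\ne i}\frac{\partial H_{k+1}^i}{\partial u^j}\frac{\partial\varphi_k^{*j}}{\partial x}.\tag{4.6}$$

*Proof.* After inserting $u^j=\varphi_k^{*j}(x)$ for $j\ne i$, the functions $f_k$ and $h_k^i$ are still differentiable at the starred points. Each deviation in Step 3 is realized by a closed-loop strategy, obtained by changing every $\varphi_l^{*i}$ only at the state visited at stage $l$. So the preceding proof applies. By the chain rule, the $x$-derivative of the substituted Hamiltonian is $\partial H_{k+1}^i/\partial x$ plus the sum in (4.6). ∎

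These are the full conclusions of Theorems 1 and 2 of [2], under weaker hypotheses. Optimality was used only in Step 3. The continuation defining $W_k$ need not be optimal, so differentiability of the value function is never an issue.

## 5. NECESSARY CONDITIONS FOR OTHER SOLUTION TYPES

This section is a supplement to the main proof. Several players will be merged into one. This preserves Assumption 2, because their constraints involve separate blocks of controls. For given multipliers we write

$$C_k^j(x,u^j)=\zeta_k^jQ_k^j(x,u^j)+\xi_k^jq_k^j(x,u^j).$$

A *saddle point for player $i$* is an equilibrium of the two-player game between $i$, with cost $J_i$, and the merged remaining players, with cost $-J_i$.

**Theorem 3.** Let a closed-loop saddle point for player $i$ satisfy Assumptions 1 and 2, and let every $\varphi_k^{*j}$ be differentiable at $x_k^*$. Then there are $\lambda_1^i,\dots,\lambda_K^i$, and $\zeta_k^j,\xi_k^j$ satisfying (c) for all $j$, such that $L_k=H_{k+1}^i+C_k^i-\sum_{j\ne i}C_k^j$ satisfies

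$$\lambda_k^i=\frac{\partial L_k}{\partial x}\quad(k\ge1),\qquad \lambda_K^i=-\frac{\partial g^i}{\partial x},\qquad \frac{\partial L_k}{\partial u^j}=0\quad(j=1,\dots,N).$$

*Proof.* After merging, we may take $N=2$, $i=1$ and $J_2=-J_1$. Apply Theorem 2. The function $x\mapsto C_k^j(x,\varphi_k^{*j}(x))$ is nonnegative and vanishes at $x_k^*$, so its derivative there is zero. Together with (b), this gives

$$\frac{\partial C_k^j}{\partial x}=\frac{\partial H_{k+1}^j}{\partial u^j}\frac{\partial\varphi_k^{*j}}{\partial x},\qquad j=1,2.\tag{5.1}$$

Thus (4.6) says that $\lambda_k^j$ is the total derivative of $H_{k+1}^j(x,\varphi_k^{*1}(x),\varphi_k^{*2}(x))$ at $x_k^*$. Backward induction yields $\lambda_k^2=-\lambda_k^1$, and hence $H_{k+1}^2=-H_{k+1}^1$. By (5.1), the last term of (4.6) for player 1 equals $-\partial C_k^2/\partial x$. The two conditions (b) become $\partial L_k/\partial u^j=0$. ∎

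This differs from [2, Theorem 3] in two respects. Differentiability of the strategies is assumed explicitly, and the opponents' multipliers enter their stationarity equations with a minus sign. Example 3 shows that the statement fails if either amendment is omitted.

An admissible process is *noninferior* if no admissible process lowers one cost without raising another. The strategy class is immaterial here, by the pointwise modification used for Theorem 2. The next result is [2, Theorem 4] without its convexity assumption. Its proof uses the separation theorem: for disjoint nonempty convex sets $A,B\subset E^N$ there is a row $\mu\ne0$ with $\mu a\ge\mu b$ for all $a\in A$, $b\in B$.

**Theorem 4.** Let a noninferior process satisfy Assumptions 1 and 2. Then there are weights $\mu_i\ge0$ with sum $1$, rows $\lambda_1,\dots,\lambda_K$, and $\zeta_k^i,\xi_k^i$ satisfying (c), such that $L_k=-\sum_i\mu_ih_k^i+\lambda_{k+1}f_k+\sum_iC_k^i$ satisfies

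$$\lambda_k=\frac{\partial L_k}{\partial x}\quad(k\ge1),\qquad \lambda_K=-\sum_i\mu_i\frac{\partial g^i}{\partial x},\qquad \frac{\partial L_k}{\partial u^j}=0\quad(j=1,\dots,N).$$

*Proof.* Merge all players and carry out Step 1. Step 2, applied to each cost $J_i$, gives $\lambda_k^i$ and $\eta_k^i$ satisfying (4.4).

For small $z=(z_0,\dots,z_{K-1})$, let $F(z)\in E^N$ be the cost vector of the process with controls $\psi_k(x_k,z_k)$. Then $F$ is differentiable at $0$, and $\partial F_i/\partial z_k(0)=\eta_k^i$. The process is admissible for small $z\in Z=Z_0\times\dots\times Z_{K-1}$. By noninferiority, the convex cone $F'(0)Z$ misses the open negative orthant.

Separate these two sets by a row $\mu\ne0$. Taking $a=0$ shows that $\mu\ge0$, and letting $b\to0$ shows that $\mu F'(0)z\ge0$ on $Z$. Normalize $\mu$ to have sum $1$. Then $\lambda_k=\sum_i\mu_i\lambda_k^i$ and $\eta_k=\sum_i\mu_i\eta_k^i$ satisfy (4.4) for the cost $\sum_i\mu_iJ_i$, and they satisfy (4.5). The end of Step 3 completes the proof. ∎

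## 6. ILLUSTRATIVE EXAMPLES

All controls are scalar, $x_0=0$, and only the constraints mentioned are present.

**Example 1.** This example displays the construction. Let $N=1$, $K=2$, $x_{k+1}=x_k+u_k$ and $J=\frac12(u_0)^2-x_2$, with the constraint $u_1-x_1\le0$. The optimum is $u_0^*=u_1^*=2$. Here $G_1=u-x$ and $G_0=u-2$, so

$$W_1(x,z)=-2x-z,\qquad W_0(x,z)=\tfrac12z^2-2x-2.$$

We read off $\lambda_1=2$, $\xi_1=-1$ and $\eta_0=0$. Lowering $u_0$ while keeping $u_1=2$ would violate the constraint. The continuation $\psi_1(x,0)=x$ prevents this.

**Example 2.** This example explains Definition 2. Let $N=K=2$, $x_{k+1}=u_k^1$, $J_1=-x_1$ and $J_2=0$. Give player 2 the constraint $x_1-u_1^2\le0$. All assumptions of [2] hold.

If player 1 had to preserve his opponent's constraint, the zero controls would form an open-loop equilibrium. But (a) gives $\lambda_1^1=1$, while (b) at $k=0$ gives $\lambda_1^1=0$. The theorem would be false under that reading.

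**Example 3.** Consider two zero-sum games with $N=2$ and $i=1$, both satisfying Assumptions 1–3 of [2].

First let $K=1$, $f_0=0$ and $J_1=u_0^2$ (the control of player 2), with the constraint $u_0^2\le0$. The zero controls form a saddle point. With a plus sign, the opponent's stationarity equation would read $-1+\xi_0^2=0$, contrary to $\xi_0^2\le0$.

Next let $K=n=2$, $x_1=(y,w)^T=(u_0^1,u_0^2)^T$ and $f_1=0$, and take

$$J_1=u_1^1w+u_1^2y,\qquad -1\le u_1^j\le1\quad(j=1,2).$$

Put $\sigma(t)=1$ for $t\ge0$ and $\sigma(t)=-1$ otherwise. Let both players use $0$ at stage $0$, followed by $u_1^1=-\sigma(w)$ and $u_1^2=\sigma(y)$. A deviation of player 1 gives $J_1=|y|\ge0$, and a deviation of player 2 gives $J_1=-|w|\le0$. So this is a closed-loop saddle point. The adjoint equation gives $\lambda_1^1=(-1,1)$, while stationarity at stage $0$ requires $\lambda_1^1=0$. Some regularity of the strategies is therefore necessary in Theorem 3.

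## 7. CONCLUDING REMARKS

In the controls $z$, the admissible region is locally a fixed product of points, half-lines and lines. Conditions (a) and (b) express the chain rule for this change of variables. Optimality serves only to remove the appended components of $\eta_k$ and to fix the signs in (c).

The method depends on the independence of the control gradients at each stage. Like the theorems of [2], it does not cover active constraints on the state alone.
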